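\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}

\title{A Short Proof of the Optimality of Best-Effort Uniform Updating with an Infinite Battery, a Noisy Channel and No Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sensor that stores unit-rate Poisson energy arrivals in an infinite battery and spends one energy unit per status update. Each update is delivered independently with probability $p>0$, and the sensor has neither feedback nor channel state information. Feng and Yang showed that best-effort uniform updating minimizes the expected long-term average Age of Information (AoI) among online policies whose updating epochs have finite means, and that the minimum is $\frac{2-p}{2p}$. We give a short, self-contained proof of this theorem by averaging over the channel first. The lower bound then follows by completing a square, and the matching upper bound from two one-step inequalities. No virtual policy, stopping time or renewal theorem is used. The proof also removes the finite-mean restriction and gives explicit bounds for every time horizon.
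\end{abstract}

\section{Introduction}

An energy harvesting (EH) transmitter can spend only the energy that it has already collected, so each transmission limits the ones that follow. Scheduling under this constraint has been studied for objectives such as transmission completion time~\cite{YangUlukus}. For a sensor that reports the status of a system, a more natural objective is the Age of Information (AoI)~\cite{Kaul}, which is the time elapsed since the newest update held by the destination was generated. A survey is given in~\cite{Survey}.

For Poisson energy arrivals, an infinite battery and a perfect channel, Wu, Yang and Wu~\cite{Wu} showed that the average AoI is minimized by {\it best-effort uniform} (BU) updating, which follows a periodic schedule and skips an update when the battery is empty. Feng and Yang~\cite{FengYang} proved that BU updating remains optimal, within a class of {\it bounded} policies, when updates fail independently and there is no feedback. Their lower bound expands the AoI as a double series over pairs of updates and passes to the limit term by term. Their upper bound compares BU updating with a sequence of virtual policies that discard energy. These are analyzed with an exponential martingale, renewal-reward and residual-life estimates, and Wald's equality. The journal version~\cite{FengYangJournal} takes the same route, and we know of no other proof of the full theorem.

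Updating without feedback has also been studied in models with no random battery outages. Munari and Badia~\cite{Munari} fix the number of transmissions, write the expected AoI as a quadratic form in the gaps between them, and minimize it through a linear system. Zhu {\it et al.}~\cite{Zhu} derive lower bounds under a transmission rate constraint. Wegener and Jorswieck~\cite{Wegener} schedule blocklengths, using the expected age as a state variable with an affine recursion.

In this paper, we give a short proof of the theorem of~\cite{FengYang}. We work with the age averaged over the channel, which grows with unit slope and is multiplied by $1-p$ at each transmission. The area under this curve is a sum of squares, and this gives the lower bound. Under BU updating, an outage raises the curve by at most one unit relative to its steady-state level, and each slot with an energy arrival shrinks the excess by the factor $1-p$. The expected number of outages in $n$ slots is at most $\sqrt n$, and this gives the upper bound.

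The ingredients have precedents. The recursion for the expected age appears, for example, in~\cite{Wegener}. Balancing the growth of a process and of its square against their jumps is the usual rate conservation argument~\cite{Miyazawa}. The outage estimate uses Kingman's device of squaring a queueing recursion~\cite{Kingman}. For the perfect channel, \cite{Wu} already uses the facts that outages are rare and that an energy arrival ends a run of them. Our contribution is to combine these into a direct proof for the noisy channel.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{FengYang}. Energy units arrive as a Poisson process of rate one, and $A(t)$ denotes the number of arrivals in $[0,t)$. The battery is infinite. An update takes no time and costs one unit. An initial update is delivered at time $l_0=0$, after which the battery holds $b\geq 0$ units. In the notation of~\cite{FengYang}, $b=E_0-1$. We take $b$ to be an integer, since a fraction of a unit can never be spent.

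A policy $\pi$ chooses updating epochs $0\leq l_1\leq l_2\leq\cdots\leq\infty$. Energy causality requires $n\leq b+A(l_n)$ whenever $l_n$ is finite. Hence the number $M(T)$ of indices $n\geq1$ with $l_n\leq T$ satisfies
\begin{align}\label{eqn:energy}
M(T)\leq b+A(T),\qquad \Eb[M(T)]\leq b+T.
\end{align}

Let $\Gc$ be the $\sigma$-field generated by the whole energy process and any private randomness of the sensor. Let $C_n=1$ if the $n$th update is delivered, and $C_n=0$ otherwise. The $C_n$ are i.i.d.\ and independent of $\Gc$, with $\Pb[C_n=1]=p\in(0,1]$. The sensor has no feedback or channel state information, so every $l_n$ is $\Gc$-measurable. We write $\Pi$ for the set of feasible {\it online} policies, which use only past energy arrivals and past decisions. A policy is called {\it bounded} in~\cite{FengYang} if $\Eb[l_n]<\infty$ for every $n$.

The AoI $\Delta(t)$ equals $t$ minus the epoch of the last update delivered in $[0,t]$. With $R(T):=\int_0^T\Delta(t)\,dt$, the problem is
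\begin{align}\label{eqn:opt}
\min_{\pi\in\Pi}\ \limsup_{T\to\infty}\Eb\left[\frac{R(T)}{T}\right].
\end{align}
Throughout, we set
\begin{align*}
q:=1-p,\qquad c:=\frac{2-p}{2p}=\frac qp+\frac12=\frac{1-q^2}{2p^2}.
\end{align*}

Both of our bounds concern the {\it mean age} $x(t):=\Eb[\Delta(t)\mid\Gc]$. Given $\Gc$, the epochs are fixed, and the age just before the $n$th update is a function of $C_1,\ldots,C_{n-1}$. That update multiplies the age by $1-C_n$, which is independent of these variables and has mean $q$. Therefore
\begin{equation}\label{eqn:rule}
\begin{gathered}
x(0)=0,\qquad x'(t)=1\ \text{ between updates},\\
x\mapsto qx\ \text{ at each update}.
\end{gathered}
\end{equation}
Simultaneous updates, if any, are applied one after another, and $x(t)$ is the value after all updates at time $t$. By Tonelli's theorem,
\begin{align}\label{eqn:area}
\Eb[R(T)]=\Eb\left[\int_0^T x(t)\,dt\right].
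\end{align}

\section{A Lower Bound}\label{sec:lower}

We first bound the accumulated AoI of an arbitrary policy, bounded or not.

\begin{Lemma}\label{lemma:lower}
For every $\pi\in\Pi$ and every $T>0$,
\begin{align*}
\Eb[R(T)]\geq cT-c(b+2c).
\end{align*}
\end{Lemma}

\begin{Proof}
Let $d_n$ be the amount by which $x$ drops at the $n$th update. If $x$ has the value $z$ just before that update, then $d_n=pz$, and $x^2/2$ drops by $(1-q^2)z^2/2=c\,d_n^2$. Between updates, $x$ grows at rate $1$ and $x^2/2$ grows at rate $x$. Both start at zero, so for each of them the total growth over $[0,T]$ equals the final value plus the sum of the drops:
\begin{align}
T&=x(T)+\sum_{n=1}^{M(T)}d_n,\label{eqn:first}\\
\int_0^T x(t)\,dt&=\frac{x(T)^2}{2}+c\sum_{n=1}^{M(T)}d_n^2.\label{eqn:second}
\end{align}
Since $(d_n-1)^2$ and $(x(T)-2c)^2$ are nonnegative, we have $d_n^2\geq 2d_n-1$ and $x(T)^2/2\geq 2c\,x(T)-2c^2$. Inserting these in (\ref{eqn:second}) and then using (\ref{eqn:first}) gives
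\begin{align*}
\int_0^T x(t)\,dt\geq 2cT-cM(T)-2c^2.
\end{align*}
Taking expectations and applying (\ref{eqn:energy}) and (\ref{eqn:area}) proves the lemma.
\end{Proof}

\section{Optimal Online Status Updating}\label{sec:upper}

We now show that the policy of~\cite{Wu,FengYang} meets this bound to first order.

\begin{Definition}[BU Updating]
At each time $k=1,2,\ldots$, the sensor sends one update if its battery is nonempty. It sends nothing at other times.
\end{Definition}

Let $A_k:=A(k)-A(k-1)$ be the energy harvested in the $k$th slot. These variables are i.i.d.\ with mean and variance one. Let $B_k$ be the battery level after the decision at time $k$, with $B_0=b$. Let $O_k=1$ if there is an {\it outage} at time $k$, i.e., if $B_{k-1}+A_k=0$, and let $O_k=0$ otherwise. Then
\begin{align}\label{eqn:battery}
B_k=(B_{k-1}+A_k-1)^+=B_{k-1}+A_k-1+O_k,
\end{align}
where $y^+:=\max\{y,0\}$. By (\ref{eqn:rule}) and (\ref{eqn:battery}), both $B_{k-1}$ and $x(k-1)$ are functions of $A_1,\ldots,A_{k-1}$, so they are independent of $A_k$.

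\begin{Lemma}\label{lemma:outage}
Under BU updating, $\sum_{k=1}^n\Eb[O_k]\leq\sqrt n$ for every $n\geq1$.
\end{Lemma}

\begin{Proof}
The variable $A_k-1$ has mean zero and variance one, and is independent of $B_{k-1}$. The first equality in (\ref{eqn:battery}) thus gives
\begin{align*}
\Eb[B_k^2]\leq\Eb[(B_{k-1}+A_k-1)^2]=\Eb[B_{k-1}^2]+1.
\end{align*}
Hence $\Eb[B_n]\leq\sqrt{\Eb[B_n^2]}\leq\sqrt{b^2+n}\leq b+\sqrt n$. The second expression in (\ref{eqn:battery}) gives $\Eb[B_n]=b+\sum_{k=1}^n\Eb[O_k]$, and the lemma follows.
\end{Proof}

Next, we bound the extra AoI caused by outages by a constant times their expected number.

\begin{Theorem}\label{thm:upper}
Let $r:=p(1-e^{-1})$. Under BU updating, for every $T>0$ and $n=\lceil T\rceil$,
\begin{align*}
\Eb[R(T)]\leq cn+\frac{\sqrt n}{r}.
\end{align*}
\end{Theorem}

\begin{Proof}
Define the excess $w_k:=(x(k)-q/p)^+$, so that $w_0=0$ and $0\leq w_k\leq k$. If an update is sent at time $k$, then $x(k)=q(x(k-1)+1)$, or equivalently
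\begin{align*}
x(k)-\frac qp=q\left(x(k-1)-\frac qp\right).
\end{align*}
In this case $w_k=qw_{k-1}$. If there is an outage, then $x(k)=x(k-1)+1$, and $w_k\leq w_{k-1}+1$. An update is always sent when $A_k\geq1$, so in every case
\begin{align*}
w_k\leq\left(1-p\,\mathbf{1}\{A_k\geq1\}\right)w_{k-1}+O_k.
\end{align*}
Since $A_k$ is independent of $w_{k-1}$ and $p\,\Pb[A_k\geq1]=r$, taking expectations yields
\begin{align*}
r\,\Eb[w_{k-1}]\leq\Eb[w_{k-1}]-\Eb[w_k]+\Eb[O_k].
\end{align*}
Summing over $k=1,\ldots,n$ and using $w_0=0$, $w_n\geq0$ and Lemma~\ref{lemma:outage}, we obtain
\begin{align}\label{eqn:excess}
r\sum_{k=1}^{n}\Eb[w_{k-1}]\leq\sqrt n.
\end{align}
Finally, the area under $x$ in the $k$th slot is
\begin{align*}
\int_{k-1}^{k}x(t)\,dt=x(k-1)+\frac12\leq c+w_{k-1}.
\end{align*}
By (\ref{eqn:area}) and (\ref{eqn:excess}), $\Eb[R(T)]\leq\Eb[R(n)]\leq cn+\sqrt n/r$.
\end{Proof}

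The two bounds together give the main theorem of~\cite{FengYang} (Theorem~2 there), without the restriction to bounded policies.

\begin{Theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every $p\in(0,1]$ and every initial battery level, BU updating solves (\ref{eqn:opt}), and under it
\begin{align*}
\lim_{T\to\infty}\Eb\left[\frac{R(T)}{T}\right]=\frac{2-p}{2p}.
\end{align*}
BU updating is a bounded policy, so it is also optimal within the bounded class.
\end{Theorem}

\begin{Proof}
By Lemma~\ref{lemma:lower}, $\liminf_{T\to\infty}\Eb[R(T)/T]\geq c$ for every $\pi\in\Pi$. By Theorem~\ref{thm:upper}, $\limsup_{T\to\infty}\Eb[R(T)/T]\leq c$ under BU updating. For the last claim, the $n$th update under BU updating is sent no later than the end of the $n$th slot that contains an energy arrival. Hence $\Eb[l_n]\leq n/(1-e^{-1})<\infty$.
\end{Proof}

\section{Conclusions}

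We gave an elementary proof of Feng and Yang's theorem that BU updating minimizes the expected long-term average AoI under Poisson energy arrivals, with an infinite battery, independent update failures, and no feedback or channel state information. Once the channel is averaged out, the lower bound needs only the expected energy budget. The upper bound needs only that the energy arrivals per slot are i.i.d.\ nonnegative integers with mean one and finite variance. The argument covers all online policies, and shows that the expected average AoI of BU updating over $[0,T]$ is within $O(T^{-1/2})$ of the best achievable over that horizon.

\end{document}
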